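# How many corners does a robust location estimate of trapezoidal fuzzy data need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—M-estimates of location turn trapezoidal samples into trapezoids, but they do not respect inclusion: when the data become vaguer, the estimate may exclude values that it accepted before. The 1-norm median respects inclusion, but its sides are broken lines. This paper asks how many corners are unavoidable for estimators that are defined on all fuzzy numbers, respect inclusion, are translation equivariant and give crisp estimates for crisp data. Resisting $m$ outliers is shown to force at least $m$ corners on some triangular sample. For any fixed breakdown point below $1/2$, an estimator that depends on the order of the observations needs only $m(\log m)^{2+o(1)}$ corners on every trapezoidal sample. At the maximal breakdown point this is impossible. There, for odd sample sizes, the 1-norm median is optimal, and its worst-case number of corners exceeds $m(\log m)^k$ for every fixed $k$ and large $m$.

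**Index Terms**—breakdown point, extension principle, halving lines, inclusion monotonicity, trapezoidal fuzzy numbers.

## I. INTRODUCTION

Fuzzy data are often recorded as trapezoids, and a summary of such data is easiest to read when it has a similar shape. The Aumann-type mean [2] of a sample has three convenient features:

- it is equivariant under translation by any fuzzy number;
- it respects inclusion, so that vaguer observations can only enlarge it;
- it is a trapezoid whenever the observations are trapezoids.

A single outlier, however, can move it arbitrarily far. Sinova, Gil and Van Aelst [1] compare two kinds of robust substitutes.

- *M-estimates* based on an $L^2$ metric are weighted means of the observations. They keep the first and third features, and [1, Remark IV.1] singles out the third as an advantage. They lose the second (Example III.1 below).
- The *1-norm median* [3] takes medians of the endpoints at each level. It keeps the first two features, but it turns trapezoids into polygons.

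This raises a quantitative question. *If an estimator must keep the first two features and resist $m$ outliers among $n$ observations, how few corners can its sides have?*

Let $\kappa(n,m)$ be the optimal worst-case number, among estimators that also give crisp estimates for crisp data. For $1\le m\le(1/2-\varepsilon)n$ this paper proves

$$m\le\kappa(n,m)\le C\varepsilon^{-2}\,m\log^2(2m)\,\beta(m)^2,$$

where $\beta\ge1$ is the inverse Ackermann function. Thus each outlier costs one corner, up to logarithmic factors. In contrast, $\kappa(2m+1,m)\ge m\,e^{c\sqrt{\log m}}$ for large $m$. Here and below, $C$ and $c$ are positive absolute constants.

The question does not seem to have been studied. Later work on M-estimators and trimmed means, such as [4], concerns their definition in more general spaces and their robustness. The closest qualitative result known to me is due to Gagolewski, Pérez-Fernández and De Baets [5], who show that monotonicity and equivariance restrict the aggregation of vectors to weighted centroids. Theorem III-A.1 is in the same spirit.

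The closest quantitative results concern arrangements of lines. The median of $n$ linear functions can have $n e^{c\sqrt{\log n}}$ corners [6]. It never has more than $O(n^{4/3})$ [7], and the bound $n^{1+o(1)}$ has recently been announced [8]. Approximate medians with far fewer corners are classical [9]–[11], but they use the whole arrangement or its history. An estimator that respects inclusion must instead apply one fixed monotone function at every level. The construction below obtains such a function from random depth-three formulas, of the kind introduced by Ajtai [12] for approximate majority. The new point is a linear bound on the size of all their small restrictions.

Section II fixes the notation. Section III states the results, and Section IV compares the resulting estimators with known ones. Section V contains concluding remarks. All proofs are in the Appendix.

## II. FUZZY DATA AND LOCATION ESTIMATORS

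Let $\mathcal F_c^*(\mathbb R)$ be the space of bounded fuzzy numbers $\tilde U$. Their levels $\tilde U_\alpha$, $\alpha\in[0,1]$, are nonempty compact intervals. Sums, products by scalars and inclusion are understood level-wise, and real numbers are identified with crisp fuzzy numbers.

The *sides* of $\tilde U$ are the functions $\alpha\mapsto\inf\tilde U_\alpha$ and $\alpha\mapsto\sup\tilde U_\alpha$. A fuzzy number is trapezoidal when both sides are affine. As in [1], distances are measured by

$$D_\theta^\varphi(\tilde U,\tilde V)^2=\int_{[0,1]}\Big[(\operatorname{mid}\tilde U_\alpha-\operatorname{mid}\tilde V_\alpha)^2+\theta(\operatorname{spr}\tilde U_\alpha-\operatorname{spr}\tilde V_\alpha)^2\Big]d\varphi(\alpha).$$

Here mid and spr denote the centre and radius of an interval, $\theta>0$, and $\varphi$ is a probability measure with positive density.

For a sample $\tilde{\mathbf x}=(\tilde x_1,\dots,\tilde x_n)$, write $l(\alpha),r(\alpha)\in\mathbb R^n$ for the vectors of lower and upper endpoints at level $\alpha$. The ordered entries of $a\in\mathbb R^n$ are $a_{(1)}\le\dots\le a_{(n)}$.

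**Definition II.1.** A mapping $T:\mathcal F_c^*(\mathbb R)^n\to\mathcal F_c^*(\mathbb R)$ is a *coherent estimator* if

1. it maps crisp samples to crisp values;
2. $T(\tilde x_1+\tilde U,\dots,\tilde x_n+\tilde U)=T(\tilde{\mathbf x})+\tilde U$ for every $\tilde U\in\mathcal F_c^*(\mathbb R)$;
3. $T(\tilde{\mathbf x})\subset T(\tilde{\mathbf y})$ whenever $\tilde x_i\subset\tilde y_i$ for all $i$.

Condition 2 is the equivariance established for M-estimates in [1, Proposition III-B.1]. Condition 3 ensures that, if each observation contains an unknown true value, then the estimate contains the estimate computed from the true values.

**Definition II.2.** $T$ *resists $m$ outliers* at a sample if its value stays $D_\theta^\varphi$-bounded when any $m$ observations are replaced arbitrarily. Equivalently, its finite sample breakdown point [13] exceeds $m/n$.

**Definition II.3.** A *corner* of a function on an interval is an interior point with no neighbourhood on which the function is affine. The *corner number* $\kappa(T)$ is the supremum, over all trapezoidal samples, of the number of corners of a side of the estimate. For $0\le m<n/2$, $\kappa(n,m)$ is the least corner number of a coherent estimator resisting $m$ outliers.

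## III. CORNERS OF ROBUST COHERENT ESTIMATES

**Example III.1.** Consider the Huber M-estimate of [1] with tuning parameter $1$ and $\theta=1/3$. Take a sample $(0,0,\tilde y)$ with $L=D_{1/3}^\varphi(\tilde y,0)>3/2$.

In the ambient Hilbert space the objective is convex. Its gradient is proportional to $2g-(\tilde y-g)/\|\tilde y-g\|$ near $g=\tilde y/(2L)$, and vanishes at that point. The objective is strictly convex there, so this point is the unique estimate.

For $\tilde y=-2$ the estimate is $-1/2$. For the vaguer observation $\tilde y=[-2,46]$ one has $L=26$, and the estimate is $[-1/26,\,23/26]$. The value $-1/2$ has been excluded.

### A. Representation of coherent estimators

Call $f:\mathbb R^n\to\mathbb R$ a *generator* if it is non-decreasing in each variable and satisfies $f(a+t\mathbf 1)=f(a)+t$ for all $a$ and $t$. Every generator is 1-Lipschitz for the maximum norm.

**Theorem III-A.1.** *The coherent estimators are exactly the mappings $T_f$, with $f$ a generator, given by*

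$$T_f(\tilde{\mathbf x})_\alpha=\big[f(l(\alpha)),\,f(r(\alpha))\big].$$

By Nguyen's theorem [14], $T_f$ is the Zadeh extension of $f$. Coherence therefore forces the extension principle. The arithmetic mean generates the Aumann-type mean, and the median generates the 1-norm median.

**Proposition III-A.1.** *Let $0\le m<n/2$. The estimator $T_f$ resists $m$ outliers at some sample if and only if it does so at every sample. This happens if and only if, for some constant $K$,*

$$a_{(m+1)}-K\le f(a)\le a_{(n-m)}+K\qquad\text{for all }a\in\mathbb R^n.\tag{1}$$

### B. Lower bounds

**Theorem III-B.1.** *Let $1\le m<n/2$, and let $T$ be a coherent estimator resisting $m$ outliers. There is a triangular sample for which a side of the estimate has at least $m$ corners.*

In particular, the behaviour in Example III.1 cannot be repaired by changing the loss or the metric. No coherent estimator both preserves trapezoids and resists one outlier.

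Near the maximal breakdown point, more corners are needed. Consider $2q$ non-vertical lines in general position. A crossing is *halving* if exactly $q-1$ lines pass below it. Let $H(2q)$ be the largest possible number of halving crossings, with $H(0)=0$. Tóth [6] proved that

$$H(2q)\ge q\,e^{c\sqrt{\log q}}\quad\text{for all large }q.\tag{2}$$

**Theorem III-B.2.** *Let $1\le m<n/2$ and $d=n-2m$. Then $\kappa(n,m)\ge H(2\lfloor m/d\rfloor)$. If $n=2m+1$, the 1-norm median attains $\kappa(n,m)$, and*

$$H(2m)\le\kappa(2m+1,m)\le 2H(2m+2).$$

The maximal breakdown point corresponds to $d\in\{1,2\}$. By (2), it requires more than $n(\log n)^k$ corners, for every fixed $k$ and all large $n$.

### C. Estimators with nearly the fewest corners

**Theorem III-C.1.** *Let $1\le m<n/2$. There is a coherent estimator $T$ that resists $m$ outliers, is equivariant under multiplication by every real scalar, and satisfies*

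$$\kappa(T)\le C\Big(\frac{n}{n-2m}\Big)^2 m\log^2(2m)\,\beta(m)^2 .$$

The estimator is built from a min–max formula that approximates an order statistic. Call continuous functions $\ell_1,\dots,\ell_n$ on an open interval a *simple family* if any two agree in at most one point, where they cross, and all crossings have distinct abscissae. Suppose that a continuous function $G$ agrees at each point with some $\ell_i$. A *switch* of $G$ is a point with no neighbourhood on which $G$ coincides with a single $\ell_i$.

**Proposition III-C.1.** *Let $1\le j\le k\le n$ and $w=k-j+1$. There are families $\mathcal T_1,\dots,\mathcal T_n$ of subsets of $\{1,\dots,n\}$ such that*

$$F(a)=\min_{1\le s\le n}\ \max_{\tau\in\mathcal T_s}\ \min_{i\in\tau}a_i\tag{3}$$

*is a generator with $a_{(j)}\le F(a)\le a_{(k)}$ for all $a$, and with the following property. For every simple family, the function $F(\ell_1,\dots,\ell_n)$ has at most*

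$$C\,n\,\beta(n)^2\big(n\log(2n)/w\big)^2\tag{4}$$

*switches. The same bound holds for $\kappa(T_F)$.*

In (3), an empty minimum is $+\infty$ and an empty maximum is $-\infty$. The families are drawn at random once, independently of the data. The draw succeeds with probability tending to one as $n\to\infty$.

### D. Statistical properties of the construction

The first consequence is that the 1-norm median of a population can be estimated with fewer corners, in the worst case, than the sample 1-norm median needs.

**Corollary III-D.1.** *There are coherent estimators $T_n$ with breakdown points tending to $1/2$ and with $\kappa(T_n)=O(n\log^4 n\,\beta(n)^2)$ that have the following property. Let $\mathcal X$ be a random fuzzy number such that $\inf\mathcal X_\alpha$ and $\sup\mathcal X_\alpha$ have unique medians for $\varphi$-almost every $\alpha$. For independent observations of $\mathcal X$, $T_n$ converges almost surely in $D_\theta^\varphi$ to the 1-norm median of $\mathcal X$.*

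The second is that the corners can be confined to samples whose mean is not central.

**Corollary III-D.2.** *Let $0\le m<j\le(n+1)/2$. There is a coherent estimator that resists $m$ outliers, has corner number bounded by (4) with $w=j-m$, and has the following property. It equals the Aumann-type mean whenever, for all $\alpha$, the average of each of the vectors $l(\alpha)$ and $r(\alpha)$ lies between its $j$-th smallest and $j$-th largest entries.*

For instance, one can resist 20% of outliers with $O(n\log^2 n\,\beta(n)^2)$ corners, and still return the trapezoidal mean whenever it lies between the quartiles at every level.

## IV. COMPARATIVE ANALYSIS

The most familiar robust generators are the L-statistics $f(a)=\sum_k c_ka_{(k)}$, with $c_k\ge0$ and $\sum_k c_k=1$. They include the median and the trimmed and Winsorized means.

**Proposition IV.1.** *If $f$ is an L-statistic and $T_f$ resists $m$ outliers, where $1\le m<n/2$, then $\kappa(T_f)\ge H(2m)$.*

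By (2), for any fixed breakdown point below $1/2$ and large $m$, the estimator of Theorem III-C.1 has a smaller corner number than all of them. Table I summarizes the comparison.

**TABLE I.** Worst-case number of corners on trapezoidal samples

| Estimator | Coherent | Outliers resisted | Corners per side |
|---|---|---|---|
| Aumann-type mean | yes | $0$ | $0$ |
| Huber M-estimator, when unique [1] | no | $\lfloor (n-1)/2\rfloor$ | $0$ |
| Level-wise L-statistic | yes | $m\ge1$ | at least $H(2m)$ |
| 1-norm median, $n=2m+1$ | yes | $m$ | between $H(2m)$ and $2H(2m+2)$ |
| Theorem III-C.1 | yes | $m\le(1/2-\varepsilon)n$ | $O(\varepsilon^{-2}m\log^2(2m)\beta(m)^2)$ |

**Remark IV.1.** The gain is larger for curved sides. If the left sides of the data form a simple family, Proposition III-C.1 assembles the left side of the estimate from $O(n\log^2 n\,\beta(n)^2)$ of their arcs, for any fixed breakdown point below $1/2$. By a recent preprint of Holmsen and Lee [15], the median of a simple family can require $\Omega(n^{1.27})$ arcs.

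**Remark IV.2.** It matters that Definition II.1 refers to all fuzzy numbers. On trapezoids alone, taking the median of each of the four vertices is robust, respects inclusion and creates no corners. Theorem III-B.1 shows that, for $n\ge3$, this rule has no coherent extension.

## V. CONCLUDING REMARKS

Robustness, coherence and preservation of trapezoids cannot hold together. For a coherent estimator with a fixed breakdown point below $1/2$, the loss of shape amounts to one corner per outlier, up to a factor $(\log m)^{2+o(1)}$. At the maximal breakdown point it is governed by the halving problem.

Two questions remain open. The first is whether the logarithmic factor can be removed. The second concerns symmetry. The lower bounds hold for all coherent estimators, whereas the estimators constructed here depend on the order of the observations, as a median of block means does. It is not shown here whether a permutation-invariant estimator can do as well.

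## APPENDIX: PROOFS

### Proof of Theorem III-A.1

If $f$ is a generator, the endpoints of $T_f(\tilde{\mathbf x})$ inherit monotonicity and one-sided continuity in $\alpha$ from the data. Hence they define a fuzzy number, and Conditions 1–3 are immediate.

Conversely, let $T$ be coherent and let $f$ be its restriction to crisp samples. The *hull* of finitely many fuzzy numbers is the smallest fuzzy number containing them. Its endpoints are the level-wise minima and maxima of theirs.

Fix a sample and a level $\alpha$. Put $r=r(\alpha)$ and $\tilde y_i=\tilde x_i+(-r_i)$. Define

$$\tilde U=\operatorname{hull}_i\tilde y_i,\qquad \tilde V=\sum_j\tilde y_j,\qquad \tilde W=\operatorname{hull}_i\sum_{j\ne i}\tilde y_j .$$

All three have upper endpoint $0$ at level $\alpha$. For every $i$,

$$\tilde x_i\subset r_i+\tilde U\qquad\text{and}\qquad r_i+\tilde V\subset\tilde x_i+\tilde W .$$

Conditions 2 and 3 give $T(\tilde{\mathbf x})\subset f(r)+\tilde U$ and $f(r)+\tilde V\subset T(\tilde{\mathbf x})+\tilde W$. Comparing upper endpoints at level $\alpha$ yields $\sup T(\tilde{\mathbf x})_\alpha=f(r)$. The lower endpoint is treated in the same way.

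If $a\le b$ coordinate-wise, the sample of intervals $[a_i,b_i]$ has an estimate with endpoints $f(a)$ and $f(b)$. Thus $f(a)\le f(b)$. Condition 2 gives $f(a+t\mathbf 1)=f(a)+t$. ∎

### Proof of Proposition III-A.1

Fix a sample with supports in $[-M,M]$, and let $a$ have at most $m$ nonzero entries. Replace the observations in those positions by the crisp values $a_i$. Every endpoint vector of the new sample is within $M$ of $a$ in the maximum norm. Hence the new estimate is within distance $M\sqrt{1+\theta}$ of $f(a)$. If $T_f$ resists $m$ outliers at this sample, it follows that $|f|\le K$ on all such vectors, for some $K$.

For arbitrary $a$, the vector $a-a_{(n-m)}\mathbf 1$ is bounded above by its positive part, which has at most $m$ nonzero entries. This gives the upper bound in (1). The lower bound is symmetric.

Conversely, after $m$ replacements in any sample with supports in $[-M,M]$, (1) keeps the support of the estimate in $[-M-K,M+K]$. ∎

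### Three facts about corners

For a generator $f$, let $\kappa(f)$ be the supremum, over $a,b\in\mathbb R^n$, of the number of corners of $t\mapsto f(a+tb)$ on $\mathbb R$.

**Lemma A.1.**

1. *$\kappa(T_f)=\kappa(f)$, and triangular samples already give this supremum.*
2. *A pointwise limit of functions with at most $N$ corners has at most $N$ corners.*
3. *If $\kappa(f)<\infty$ and (1) holds, there is a positively homogeneous generator $g$ with $\kappa(g)\le\kappa(f)$ and $a_{(m+1)}\le g(a)\le a_{(n-m)}$ for all $a$.*

*Proof.* (1) For trapezoidal data, $l$ and $r$ are affine, so $\kappa(T_f)\le\kappa(f)$. Conversely, any bounded piece of a line can be parametrized as $a+\alpha b$ with $\alpha\in[0,1]$. For $M>\max_i|b_i|$, the functions $a_i+\alpha(b_i+M)$ are left sides of triangular fuzzy numbers. The left side of their estimate is $f(a+\alpha b)+M\alpha$, which has the same corners as $f(a+\alpha b)$.

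(2) Pass to a subsequence along which the corners converge in $[-\infty,\infty]$. On a compact interval avoiding their limits, the functions are eventually affine. Hence so is the limit function.

(3) For each $a$, the function $R\mapsto f(Ra)$ is eventually affine. Therefore $g(a)=\lim_{R\to\infty}f(Ra)/R$ exists. It is a positively homogeneous generator, and the constant $K$ in (1) disappears in the limit. Part 2 gives $\kappa(g)\le\kappa(f)$. ∎

### Proof of Theorem III-B.1

Write $T=T_f$. By Lemma A.1(1) it suffices to prove $\kappa(f)\ge m$, so assume $\kappa(f)<\infty$ and take $g$ from Lemma A.1(3).

Let $\mathbf 1_S$ be the indicator vector of $S$. Then $g(\mathbf 1_S)=0$ for $|S|\le m$, while $g(\mathbf 1)=1$. Choose an inclusion-minimal $S$ with $\gamma=g(\mathbf 1_S)>0$. Relabel it as $\{1,\dots,s\}$, so that $s\ge m+1$.

For every nonnegative $y$ supported on $S$,

$$\gamma\min_{i\in S}y_i\le g(y)\le\min_{i\in S}y_i.\tag{5}$$

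The first inequality follows from monotonicity and homogeneity. For the second, set the smallest of these coordinates to zero. The resulting vector is bounded above by a multiple of the indicator of a proper subset of $S$, so $g$ vanishes on it. Now use that $g$ is 1-Lipschitz.

Fix $Q>4/\gamma$. Put $y_i(t)=Q^i+Q^{-i}t$ for $i\in S$, and $y_i(t)=0$ otherwise. Let $G(t)=g(y(t))$. By (5), $G(Q^{2i})\le2Q^i$ for $1\le i\le s$.

Suppose that $G$ were affine on $[Q^{2i},Q^{2i+2}]$ for some $1\le i<s$. The point $Q^{2i+1}$ is a convex combination of the endpoints, with weight $1/(Q+1)$ on the right one. Hence $G(Q^{2i+1})\le4Q^i$.

However, $y_j(Q^{2i+1})=Q^j+Q^{2i+1-j}\ge Q^{i+1}$ for every $j\in S$. By (5), $G(Q^{2i+1})\ge\gamma Q^{i+1}>4Q^i$, a contradiction.

So each of the $s-1$ disjoint intervals $(Q^{2i},Q^{2i+2})$ contains a corner. Therefore $\kappa(f)\ge\kappa(g)\ge m$. ∎

### Proof of Theorem III-B.2

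Let $T_f$ resist $m$ outliers, with $\kappa(f)<\infty$, and take $g$ from Lemma A.1(3). Put $q=\lfloor m/d\rfloor$ and assume $q\ge1$.

Choose $2q$ lines with $H(2q)$ halving crossings, perturbed so that all crossings have distinct abscissae. Work on a bounded interval containing these abscissae. Repeat each line $d$ times. Add $m-(q-1)d$ constant functions below all the lines and $m-qd$ above them, for a total of $n$ functions.

The ranks $m+1,\dots,n-m$ are then all occupied by copies of the $q$-th lowest of the original lines. Thus $g$ equals that $q$-th lowest value, which has a corner at every halving crossing. This proves the first claim.

If $n=2m+1$, then $g$ is the median. Hence $\kappa(f)\ge\kappa(\text{median})$, and the 1-norm median is optimal.

For the upper bound, Lemma A.1(2) allows us to assume general position. A corner of the median exchanges either the ranks $m,m+1$ or the ranks $m+1,m+2$. Crossings of the first type become halving when a line is added far below. Those of the second type become halving when a line is added far above. Each type therefore occurs at most $H(2m+2)$ times. ∎

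### Proof of Proposition III-C.1

**Step 1: the random families.** Put

$$p=n-k,\qquad u=(16n)^{1/w}-1,\qquad \lambda=\tfrac14(1+u)^{-p}.$$

For each $s\le n$ and each $\tau\subset\{1,\dots,n\}$, take independent Poisson variables $N_{s,\tau}$ with means $\lambda u^{|\tau|}$. Put $\tau$ in $\mathcal T_s$ when $N_{s,\tau}\ge1$. The probability that $\mathcal T_s$ has no member contained in a set $S$ is $e^{-\Lambda(S)}$, where

$$\Lambda(S)=\sum_{\tau\subset S}\lambda u^{|\tau|}=\lambda(1+u)^{|S|}.$$

Call $S$ *accepted* if every family has a member contained in $S$. Supersets of accepted sets are accepted.

If $|S|=p$, then $\Lambda(S)=1/4$, so $S$ is accepted with probability at most $4^{-n}$. If $|S|=p+w$, then $\Lambda(S)=4n$, so $S$ fails to be accepted with probability at most $ne^{-4n}$. There are at most $2^n$ sets. Hence, except with probability at most $2^{-n}+n(2e^{-4})^n$:

**(P1)** No set of size at most $p$ is accepted, and every set of size at least $p+w$ is accepted.

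**Step 2: all small restrictions have linear size.** Put $\rho=w/(2\log_2(16n))$. Let $A$ and $B$ be disjoint sets with $|B|\le\rho$. Define $Z_s(A,B)=0$ if $\mathcal T_s$ has a member contained in $A$. Otherwise define

$$Z_s(A,B)=\sum_{\tau\in\mathcal T_s,\ \tau\subset A\cup B}|\tau\cap B|.$$

The variables $N_{s,\tau}$ with $\tau\subset A$ are independent of the others. The Poisson generating function therefore gives

$$\begin{aligned}
E\,2^{Z_s(A,B)}&\le1+e^{-\Lambda(A)}\exp\Big(\sum_{\tau\subset A\cup B,\ \tau\not\subset A}\lambda u^{|\tau|}2^{|\tau\cap B|}\Big)\\
&=1+\exp\Big(\Lambda(A)\big[(1+2u)^{|B|}-2\big]\Big).
\end{aligned}$$

Since $(1+2u)^{|B|}\le(1+u)^{2\rho}=2$, this is at most $2$, however large $\Lambda(A)$ may be.

The $n$ families are independent. By Markov's inequality, $\sum_sZ_s(A,B)>4n$ has probability at most $2^n/2^{4n}=8^{-n}$. There are at most $3^n$ pairs $(A,B)$. Hence, except with probability at most $(3/8)^n$:

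**(P2)** $\sum_sZ_s(A,B)\le4n$ for all disjoint $A,B$ with $|B|\le\rho$.

The total failure probability is at most $2^{-n}+n(2e^{-4})^n+(3/8)^n$. This is less than $1$ for every $n\ge1$ and tends to zero. Fix families satisfying (P1) and (P2).

**Step 3: the rank bounds.** By (3), $F(a)\ge y$ if and only if $\{i:a_i\ge y\}$ is accepted. This set has at least $n-j+1=p+w$ elements for $y=a_{(j)}$. It has at most $n-k=p$ elements for $y>a_{(k)}$. By (P1), $a_{(j)}\le F(a)\le a_{(k)}$. In particular $F$ is finite. It is clearly a generator, and it always equals one of its arguments.

**Step 4: the restricted formulas have few switches.** Fix a simple family $\ell_1,\dots,\ell_n$. For $A,B$ as in (P2), put

$$G_{A,B}(t)=\min_{s}\ \max_{\tau\in\mathcal T_s,\ \tau\subset A\cup B}\ \min_{i\in\tau\cap B}\ell_i(t),$$

where $s$ ranges over the families with no member contained in $A$. Only pairs for which this function is finite will be needed.

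We use the theorem of Hart and Sharir [16] in the following form (see also [17]). The upper or lower envelope of $N$ arcs of curves that pairwise cross at most once consists of $O(N\beta(N))$ arcs.

Each innermost minimum consists of at most $|\tau\cap B|$ arcs, since a curve that leaves a lower envelope of the whole curves cannot return to it. By (P2), these minima have at most $4n$ arcs in total. The maxima therefore have $O(n\beta(n))$ arcs in total, and $G_{A,B}$ has $O(n\beta(n)^2)$ switches.

**Step 5: few restrictions suffice.** This step is a variant of the use of levels in [10]. Let $G=F(\ell_1,\dots,\ell_n)$. A switch of $G$ can occur only where its graph passes through a crossing. There are at most $n^2/2$ crossings, and each exchanges two adjacent ranks. If $\rho<6$, this already proves (4). Assume $\rho\ge6$ and put $q=\lfloor\rho/6\rfloor\ge\rho/12$.

For $0\le h<\lceil n/q\rceil$, consider the rank windows

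$$W_h=\{hq+1,\dots,hq+q+1\},\qquad W_h^+=\{hq-q+1,\dots,hq+2q+1\}.$$

Say that a crossing *belongs* to a window if both exchanged ranks lie in it. Every crossing belongs to some $W_h$, and to at most three of the $W_h^+$.

For each $h$, cut the domain at non-crossing abscissae into as few intervals $I$ as possible, each containing at most $q^2$ crossings that belong to $W_h^+$. The number of pairs $(h,I)$ is at most

$$\lceil n/q\rceil+\frac{3n^2}{2q^2}=O\big((n/\rho)^2\big).$$

Fix such a pair. Let $B$ index the curves whose rank lies in $W_h$ somewhere in $I$. At most $3q+1$ of them start in $W_h^+$. Each of the others takes part in at least $q$ crossings belonging to $W_h^+$ before it reaches $W_h$. A crossing involves two curves, so there are at most $2q$ of these others. Hence $|B|\le5q+1\le\rho$.

Every curve outside $B$ has rank above $W_h$ throughout $I$, or below $W_h$ throughout $I$. Let $A$ index the curves of the first kind.

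Now let $t_0\in I$ be a switch of $G$ whose crossing belongs to $W_h$. At $t_0$, the curves in $A$ are strictly above $G$, and those outside $A\cup B$ are strictly below it. For $(t,y)$ near $(t_0,G(t_0))$ we therefore have

$$\{i:\ell_i(t)\ge y\}=A\cup\{i\in B:\ell_i(t)\ge y\}.$$

It follows that $G(t)\ge y$ if and only if $G_{A,B}(t)\ge y$ for these $(t,y)$. Since $G$ is continuous, $G=G_{A,B}$ near $t_0$. Thus $t_0$ is a switch of $G_{A,B}$.

By Step 4, each pair $(h,I)$ accounts for $O(n\beta(n)^2)$ switches. Multiplying by $O((n/\rho)^2)$ gives (4).

Finally, any $n$ lines are a limit of simple families of lines, and for these the switches are exactly the corners. Lemma A.1(1) and (2) give the bound for $\kappa(T_F)$. ∎

### Proof of Theorem III-C.1

Put $n'=\min\{n,4m\}$. Split the observations into $n'$ nonempty blocks, and let $\bar a\in\mathbb R^{n'}$ be the vector of block means. Take $F$ from Proposition III-C.1 with $n'$ variables, $j=m+1$ and $k=n'-m$. Define

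$$f(a)=\tfrac12\big(F(\bar a)-F(-\bar a)\big).$$

This is an odd, positively homogeneous generator, so $T_f$ is coherent and equivariant under all real scalars.

The value $f(a)$ lies between $\bar a_{(m+1)}$ and $\bar a_{(n'-m)}$. At most $m$ entries of $a$ exceed $a_{(n-m)}$, so at most $m$ block means do. The same holds below $a_{(m+1)}$. Hence (1) holds with $K=0$.

The map $a\mapsto\bar a$ is linear, so $\kappa(f)\le2\kappa(F)$. The claim follows from (4), because $n'\le4m$ and $n'/(n'-2m)\le2n/(n-2m)$. ∎

### Proof of Corollary III-D.1

For large $n$, put $m_n=\lfloor n/2-n/\log n\rfloor$. Let $T_n=T_F$, with $j=m_n+1$ and $k=n-m_n$ in Proposition III-C.1. Then $w\ge2n/\log n$, which gives the corner bound, and $T_n$ resists $m_n$ outliers.

Since $j/n$ and $k/n$ tend to $1/2$, the corresponding order statistics converge almost surely to the population median whenever it is unique. By Fubini's theorem, almost surely both endpoints of the estimate converge for $\varphi$-almost every $\alpha$.

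For large $n$, all endpoints lie between the lower sample quartile of $l(0)$ and the upper sample quartile of $r(0)$. These quartiles are almost surely bounded. Dominated convergence completes the proof. ∎

### Proof of Corollary III-D.2

Take $F$ with $a_{(m+1)}\le F(a)\le a_{(j)}$ from Proposition III-C.1. Then $a_{(n+1-j)}\le-F(-a)\le a_{(n-m)}$.

Let $f(a)$ be the median of the three numbers $F(a)$, $\frac1n\sum_ia_i$ and $-F(-a)$. This generator satisfies (1) with $K=0$. It equals the average whenever the average lies in $[a_{(j)},a_{(n+1-j)}]$.

The maximum or minimum of two continuous functions with $N_1$ and $N_2$ corners has at most $2(N_1+N_2)+1$ corners. Hence $\kappa(f)=O(\kappa(F)+1)$. ∎

### Proof of Proposition IV.1

By (1), $c_k=0$ for $k\le m$ and for $k>n-m$. So there is a $k$ with $m\le k<n-m$ and $c_k=0<c_{k+1}$.

Take $2m$ lines with $H(2m)$ halving crossings, all crossings having distinct abscissae. On a bounded interval containing them, add $k-m$ constant functions below the lines and $n-m-k$ above them.

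Every halving crossing now exchanges the ranks $k$ and $k+1$. It changes the slope of the L-statistic by $c_{k+1}$ times a nonzero difference of slopes, so it is a corner. ∎

## REFERENCES

[1] B. Sinova, M. A. Gil and S. Van Aelst, "M-estimates of location for the robust central tendency of fuzzy data," *IEEE Trans. Fuzzy Syst.*, vol. 24, pp. 945–956, 2016.

[2] M. L. Puri and D. A. Ralescu, "Fuzzy random variables," *J. Math. Anal. Appl.*, vol. 114, pp. 409–422, 1986.

[3] B. Sinova, M. A. Gil, A. Colubi and S. Van Aelst, "The median of a random fuzzy number. The 1-norm distance approach," *Fuzzy Sets Syst.*, vol. 200, pp. 99–115, 2012.

[4] B. Sinova, S. Van Aelst and P. Terán, "M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data," *Adv. Data Anal. Classif.*, vol. 15, pp. 267–288, 2021.

[5] M. Gagolewski, R. Pérez-Fernández and B. De Baets, "An inherent difficulty in the aggregation of multidimensional data," *IEEE Trans. Fuzzy Syst.*, vol. 28, pp. 602–606, 2020.

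[6] G. Tóth, "Point sets with many $k$-sets," *Discrete Comput. Geom.*, vol. 26, pp. 187–194, 2001.

[7] T. K. Dey, "Improved bounds for planar $k$-sets and related problems," *Discrete Comput. Geom.*, vol. 19, pp. 373–382, 1998.

[8] Q. Gu, "Planar $k$-sets and halving lines: the exponent is one," preprint, December 2026, as reported in [15].

[9] H. Edelsbrunner and E. Welzl, "Constructing belts in two-dimensional arrangements with applications," *SIAM J. Comput.*, vol. 15, pp. 271–284, 1986.

[10] J. Matoušek, "Construction of $\varepsilon$-nets," *Discrete Comput. Geom.*, vol. 5, pp. 427–448, 1990.

[11] P. K. Agarwal, M. de Berg, J. Gao, L. J. Guibas and S. Har-Peled, "Staying in the middle: exact and approximate medians in $\mathbb R^1$ and $\mathbb R^2$ for moving points," in *Proc. 17th Canadian Conf. Comput. Geom.*, 2005.

[12] M. Ajtai, "$\Sigma^1_1$-formulae on finite structures," *Ann. Pure Appl. Logic*, vol. 24, pp. 1–48, 1983.

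[13] D. L. Donoho and P. J. Huber, "The notion of breakdown point," in *A Festschrift for Erich L. Lehmann*. Belmont: Wadsworth, 1983, pp. 157–184.

[14] H. T. Nguyen, "A note on the extension principle for fuzzy sets," *J. Math. Anal. Appl.*, vol. 64, pp. 369–380, 1978.

[15] A. F. Holmsen and D. Lee, "A polynomial lower bound for halving pseudolines," arXiv:2612.34200, 2026.

[16] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, vol. 6, pp. 151–177, 1986.

[17] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge: Cambridge University Press, 1995.
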